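# The Linear Precoding Rate Region of Three-Unicast Networks with Delay, for Arbitrary Min-Cuts and Arbitrary Fixed Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider an acyclic network with link delays that carries three unicast sessions, and whose intermediate nodes apply a fixed time-invariant linear network code. We determine all rate triples achievable by linear precoding at the sources over blocks of any length. The min-cuts, the delays, the field and the local encoding kernels are arbitrary, and nothing is assumed to be generic. The region is a polytope with rational vertices, given by a finite linear program that packs alignment chains into the subspaces of the sinks. Over a finite field it can be computed exactly from the transfer matrices. When the cross transfer matrices are invertible of size $\mu$ and their alternating product $T$ has no constant eigenvalue, rate $\mu/2$ is achievable for all sessions if and only if each normalized direct matrix differs from every rational function of $T$ by a matrix of rank at least $\mu/2$. Three is the largest number of sessions for which the region can be computed exactly. For four sessions, over any fixed finite field, it is undecidable whether linear precoding achieves half the min-cut, even without delays.

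## I. INTRODUCTION

Network coding originated in [1], and the transfer matrix description of linear networks, with or without delay, is due to [2]. Interference alignment [3] was brought to networks in [4]. In this approach the intermediate nodes only form linear combinations, and the sources precode so that unwanted signals overlap at the sinks.

Bavirisetti, Abhinav, Prasad and Rajan [5], [6] extended the approach to networks with delay. For three unicast sessions of min-cut one, they gave conditions under which particular precoders achieve rate $1/2$, even with time-invariant local encoding kernels (LEKs). They left open the cases of larger min-cuts and of more sessions. For delay-free networks of min-cut one with generic time-varying LEKs, the feasibility of rate $1/2$ is characterized in [7], [8], and the best symmetric linear rate is found in [7].

For the three-user interference channel, exact results are known for several classes of channel matrices. These include generic symmetric MIMO channels [9], [10], generic channels with prescribed ranks [11], generic parallel channels [12], generic complex scalars [13], and certain scalar channels over finite fields [14]. The transfer matrices of a given network code need not belong to any such class. They share links, they can have any ranks, and the direct matrices can depend on the cross matrices in any way. To our knowledge, the linear rate region for arbitrary matrices was not known to be a polytope, or to be computable, even without delays.

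Throughout this paper the LEKs are given and the precoding is linear. The results are the following.

- For any number of unicast sessions, the rate region is the closure of the image of an infinite fractional packing problem (Theorem 1).
- For three sessions, with any min-cuts, delays and field, the packing problem reduces to a finite linear program, so the region is a rational polytope (Theorem 2). Over a finite field, an algorithm computes it exactly (Theorem 3).
- Two explicit consequences follow.
  1) For invertible cross matrices whose alternating product has no constant eigenvalue, a rank condition is necessary and sufficient for half rate (Theorem 4).
  2) For fully connected networks with scalar transfer functions, the whole region is described by three constraints (Theorem 5).
- For four sessions, achievability of half the min-cut is undecidable (Theorem 6).

The chains used below are the subspace alignment chains of [9] and the alignment paths of [10]. We rely on two algebraic results: the classification of string and band modules [15], and the Hall-type theorem for noncommutative rank [16], [17]. Classifications of subspace configurations have also informed capacity problems in linear computation [18], [19]. The new ingredients are a measure of the load that a chain places on a subspace of a sink, and the convexity or concavity of this load in the length of the chain. Theorem 6 uses Kharlampovich's group [20], an idea that we take from the work of Kühne and Yashfe on almost multilinear matroids [21].

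Section II gives the model and Section III the packing theorem. Section IV treats three sessions and Section V treats four. Section VI lists open questions. Proofs are in the appendices.

*Notations:* The field of operation is $k$, the delay variable is $D$, and $E=k(D)$. An element of the algebraic closure $\overline E$ is *constant* if it is algebraic over $k$. The polynomials of degree less than $n$ form the space $k[D]_{<n}$. For a subspace $Z\subseteq E^\nu$, $\dim Z$ is its dimension over $E$, and $Z^\perp$ is the space of row vectors that annihilate it. All intervals $[a,b]$ are intervals of integers.

## II. SYSTEM MODEL

There are $K$ sessions $S_i$-$D_i$. Source $S_i$ injects $\mu_i$ symbols of $k$ per time slot, and sink $D_j$ observes $\nu_j$ symbols. As in [2], [5], fixed time-invariant LEKs give

$$Y_j(D)=\sum_{i=1}^K M_{ij}(D)X_i(D),$$

where $M_{ij}$ is a $\nu_j\times\mu_i$ matrix over $k[D]$ of degree at most $d_{max}$. We assume nothing else about these matrices.

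A *code of length $n$* consists of $k$-subspaces $V_i\subseteq k[D]_{<n}^{\mu_i}$ from which every sink can decode its own input. In terms of the interference spaces $I_j=\sum_{i\ne j}M_{ij}V_i$, this means that

$$V_j\oplus I_j\to k[D]^{\nu_j},\qquad (a,b)\mapsto M_{jj}a+b \tag{1}$$

is injective for every $j$. The rates of the code are $R_i=\dim_k V_i/(n+d_{max})$. The *linear precoding region* $\mathcal R$ is the closure of the set of rate vectors of codes, and its points are called *achievable*.

*Remark 1:* Schemes that use a cyclic prefix and a DFT, as in [5], are codes in this sense. Precoding that is linear only over a subfield is covered by writing the matrices over that subfield. Periodically varying LEKs are covered by grouping time slots. For $k=\mathbb R$ or $\mathbb C$, $\mathcal R$ is the linear degrees-of-freedom region, with symbol extensions, of a MIMO interference channel with fixed matrices and finite impulse responses.

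## III. ALIGNMENT PATTERNS FOR ACYCLIC NETWORKS WITH DELAY

We separate the way in which signals align from the vectors that carry them.

A *pattern* $A$ consists of finite-dimensional $k$-spaces $A_{S_i}$ and $A_{D_j}$, together with linear maps $A_{ij}:A_{S_i}\to A_{D_j}$ for $i\ne j$. It is thus a representation of the quiver formed by the cross links. A morphism of patterns is a family of linear maps commuting with the $A_{ij}$. Direct sums and exact sequences are taken node by node. The *rate* of $A$ is $r(A)=(\dim_k A_{S_i})_{i}$.

A *realization* of $A$ is a family $\phi$ of $k$-linear maps $A_{S_i}\to E^{\mu_i}$ and $A_{D_j}\to E^{\nu_j}$ such that $\phi A_{ij}=M_{ij}\phi$ for $i\neq j$. The realizations form a vector space over $E$, whose dimension is denoted by $h(A)$. At sink $j$, put

$$B_j(A)=A_{S_j}\oplus A_{D_j},\qquad \phi_j(a,b)=M_{jj}\phi(a)+\phi(b).$$

From now on, $Z$ denotes an $E$-subspace of $E^{\nu_j}$ at some sink $j$, and the index $j$ is regarded as part of $Z$. Define

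$$N(A,Z)=\{\beta\in B_j(A):\ \phi_j(\beta)\in Z\text{ for every realization }\phi\}.$$

The *load* of $A$ on $Z$ is $\ell(A,Z)=\dim_k N(A,Z)$. It counts the received dimensions that no realization can steer out of $Z$.

*Lemma 1:* Loads are additive over direct sums, and $N(A',Z)\subseteq N(A,Z)$ for a sub-pattern $A'$ of $A$. If $0\to A'\to A\to A''\to0$ is exact, then $h(A)\le h(A')+h(A'')$. If equality holds, then for every $Z$,

$$\ell(A,Z)\le \ell(A',Z)+\ell(A'',Z).$$

*Proof:* See Appendix A. ∎

A *packing* is a finitely supported family of real weights $\lambda_A\ge0$ such that

$$\sum_A\lambda_A\,\ell(A,Z)\le\dim Z\quad\text{for every }Z. \tag{2}$$

Its rate is $\sum_A\lambda_A r(A)$. To turn packings into codes we use the following known result.

*Lemma 2 ([16], [17]):* Let $k$ be infinite, and let $\mathcal L$ be a linear space of maps between two $k$-spaces of the same finite dimension. Write $\mathcal LS=\sum_{L\in\mathcal L}L(S)$. If $\dim_k\mathcal LS\ge\dim_k S$ for every subspace $S$, then $\mathcal L\otimes k^{e\times e}$ contains an invertible map for some $e\ge1$.

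*Theorem 1:* For every $K$ and every field $k$, $\mathcal R$ is the closure of the set of rates of packings. It suffices to use indecomposable patterns.

*Proof:* See Appendix B. ∎

## IV. THREE-SOURCE THREE-DESTINATION UNICAST NETWORKS WITH DELAYS

### A. Alignment Chains

Let $K=3$. The cross links form a hexagon. We give the nodes

$$S_1,\ D_2,\ S_3,\ D_1,\ S_2,\ D_3$$

the positions $0,1,\dots,5$ and extend this labelling with period six. Even positions are sources, odd positions are sinks, and session $j$ occupies the positions $v\equiv j-1\pmod 3$.

The *open chain* $A_J$ of a finite interval $J$ has a basis $e_v$, $v\in J$, with $e_v$ placed at the node in position $v$. For even $v$, the two maps leaving that node send $e_v$ to $e_{v-1}$ and $e_{v+1}$, where $e_{v}=0$ outside $J$. A realization is a sequence of vectors $w_v=\phi(e_v)$, zero outside $J$, satisfying

$$M_{v\to v\pm1}\,w_v=w_{v\pm1} \tag{3}$$

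for even $v\in J$. Here $M_{v\to v\pm1}$ is the transfer matrix between the two nodes. An even end of $J$ is therefore a zero-forcing condition.

The same definition with $J=\mathbb Z$ gives an infinite-dimensional object $A_{\mathbb Z}$. The ring $\Lambda=k[x,x^{-1}]$ acts on it by $xe_v=e_{v+6}$. For monic $f\in k[x]$ with $f(0)\ne0$, the *closed chain* is $A_f=A_{\mathbb Z}/fA_{\mathbb Z}$. Its rate is $(\deg f)(1,1,1)$.

*Lemma 3 ([15, Sec. 3]):* For $K=3$ and any field $k$, every indecomposable pattern is isomorphic to an open chain or a closed chain.

These are the string and band modules of the hexagon. Up to shifts by multiples of six, the intervals fall into 36 *families*

$$J_t=[a,b+6t],\qquad t\ge0,$$

where $0\le a\le5$ and $a\le b\le a+5$. Increasing $t$ by one adds $(1,1,1)$ to the rate. We also write $P_t=A_{[1,6t-1]}$ for $t\ge1$, so that $r(P_t)=(t-1,t,t)$.

One limiting chain is needed. Let $\Omega$ be the space of $E$-linear forms in finitely many of the vectors $w_v$, $v\in\mathbb Z$, modulo the equations (3). The shift by six makes $\Omega$ a finitely presented module over $E[x,x^{-1}]$. Hence

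$$\Omega\cong E[x,x^{-1}]^{\rho}\oplus\bigoplus_l E[x]/(d_l), \tag{4}$$

with $d_l$ monic and $d_l(0)\ne0$. Factor the least common multiple of the $d_l$ into monic polynomials $f_0f_1$, where all roots of $f_0$ are constant and no root of $f_1$ is constant. Then $f_0\in k[x]$, because $k$ is algebraically closed in $E$.

Let $a_j,b_j\in[0,5]$ be the positions of $S_j$ and $D_j$. They identify $B_j(A_{\mathbb Z})=\Lambda e_{a_j}\oplus\Lambda e_{b_j}$ with $\Lambda^2$. For a row vector $u$ of length $\nu_j$, let $g_1(u),g_2(u)\in\Omega$ be the classes of $uM_{jj}w_{a_j}$ and $uw_{b_j}$. Put

$$N_\infty(Z)=\{(c_1,c_2)\in\Lambda^2:\ c_1g_1(u)+c_2g_2(u)=0\text{ for all }u\in Z^\perp\}.$$

The *infinite chain* is a symbol $\infty$ with

$$r(\infty)=(1,1,1),\qquad \ell(\infty,Z)=\operatorname{rank}_\Lambda N_\infty(Z)\in\{0,1,2\}.$$

For the rest of this section, packings may also give weight to $\infty$.

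### B. The Rate Region

The next three lemmas compare long chains with the infinite chain.

*Lemma 4:* For every $Z$ the following hold.

1) $N_\infty(Z)$ is the union of the spaces $N(A_J,Z)$ over the intervals $J$ with two odd ends.
2) $\ell(P_t,Z)\le t\,\ell(\infty,Z)$.
3) In every family, $\ell(A_{J_t},Z)\ge t\,\ell(\infty,Z)-O(1)$, where the constant may depend on $Z$.

*Proof:* See Appendix C. ∎

*Lemma 5:* Let $\omega$ be the largest of the $\mu_i$ and $\nu_j$, and let $t_0=7\omega$. In every family, $h(A_{J_t})$ is an affine function of $t$ for $t\ge t_0$. In the same range and for every $Z$, the load $\ell(A_{J_t},Z)$ is convex in $t$ if $a\equiv b\pmod2$, and concave in $t$ otherwise.

*Proof:* See Appendix D. ∎

We accordingly speak of convex and concave families. The loads are integers in $[0,2t+2]$, so their increments in $t$ are eventually constant. By Lemma 4, this *final increment* lies between $\ell(\infty,Z)$ and $2$. For the family of the $P_t$ it equals $\ell(\infty,Z)$.

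*Lemma 6:* Let $A_f$ be a closed chain and $g=\gcd(f,f_0)$. For every $Z$,

$$\ell(A_f,Z)\ge\ell(A_g,Z)+(\deg f-\deg g)\,\ell(\infty,Z).$$

*Proof:* See Appendix E. ∎

We can now state the main result.

*Theorem 2:* Let $K=3$, and let the field and the transfer matrices be arbitrary. There is a finite set $\mathcal A$, consisting of $\infty$, open chains, and closed chains $A_g$ with $g\mid f_0$, such that

$$\mathcal R=\Big\{\sum_{A\in\mathcal A}\lambda_Ar(A):\ \lambda_A\ge0,\ \ \sum_{A\in\mathcal A}\lambda_A\,\ell(A,Z)\le\dim Z\ \text{ for all }Z\Big\}. \tag{5}$$

The constraints have integer coefficients, and only finitely many of them are distinct. In particular, $\mathcal R$ is a polytope with rational vertices.

*Proof:* See Appendix F. ∎

Finiteness alone does not give an algorithm. Even for finite $k$ there are infinitely many subspaces $Z$, with entries of unbounded degree in $D$. The next theorem shows that the relevant ones can be found.

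*Theorem 3:* There is an algorithm that, given a finite field $k$ and the nine transfer matrices of a three-unicast network with delays, outputs the vertices of $\mathcal R$.

*Proof:* See Appendix G. ∎

### C. Achieving Half the Min-Cut

Suppose that $\mu_i=\nu_i=\mu$ for all $i$, and that the six cross matrices are invertible over $E$. Define

$$\Gamma_0=I,\quad\Gamma_1=M_{12},\quad\Gamma_2=M_{32}^{-1}\Gamma_1,\quad\Gamma_3=M_{31}\Gamma_2,\quad\Gamma_4=M_{21}^{-1}\Gamma_3,\quad\Gamma_5=M_{23}\Gamma_4,$$

$$T=M_{13}^{-1}\Gamma_5,\qquad H_j=\Gamma_{b_j}^{-1}M_{jj}\Gamma_{a_j}.$$

The solutions of (3) on $\mathbb Z$ are then $w_{v+6s}=\Gamma_vT^sw_0$, for $0\le v\le5$ and $s\in\mathbb Z$.

*Theorem 4:* In this setting, assume that $T$ has no constant eigenvalue. Then $(\mu/2,\mu/2,\mu/2)\in\mathcal R$ if and only if

$$\operatorname{Rank}\big[H_j-\psi(T)\big]\ge\mu/2\quad\text{for }j=1,2,3\text{ and all }\psi\in k(x). \tag{6}$$

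*Proof:* See Appendix H. ∎

*Remark 2:* For $\mu=1$, condition (6) reads $H_j\notin k(T)$. This has the same form as the condition obtained in [4], [7] for generic time-varying LEKs. For $\mu>1$ the condition does not split over parallel subnetworks. If $T=DI_2$ and $H_j=\operatorname{diag}(1,D)$, neither scalar subnetwork achieves $1/2$ per session, but together they achieve $1$ per session.

### D. Networks with Min-Cut One

Let $\mu_i=\nu_i=1$, and let all nine transfer functions be non-zero. Take the solution of (3) with $w_0=1$. For a position $v$ of session $j$, put $y_v=M_{jj}w_v$ if $v$ is even, and $y_v=w_v$ if $v$ is odd.

Call an interval $J$ with odd ends *admissible* if, for each session, its elements $y_v$ with $v\in J$ are linearly independent over $k$. Let $n_j(J)$ be the number of positions of session $j$ in $J$.

*Theorem 5:* In this setting, if $H_j\notin k(T)$ for all $j$, then

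$$\mathcal R=\{R\ge0:\ R_i+R_j\le1\text{ for }i\ne j\}.$$

Otherwise there are finitely many admissible intervals up to shifts by multiples of six, and, with $J$ running over them,

$$\mathcal R=\Big\{\sum_J\lambda_Jr(A_J):\ \lambda_J\ge0,\ \ \sum_J\lambda_Jn_j(J)\le1\text{ for }j=1,2,3\Big\}.$$

*Proof:* See Appendix H. ∎

*Example 1:* Take the network of [5, Example 2] over $\mathbb F_2$, with every LEK equal to $1$. Up to a common factor $D^5$, we have $M_{12}=M_{23}=M_{31}=\theta$, where $\theta=1+D^{-2}$, and the other six transfer functions equal $1$. Hence $T=\theta^3$, $H_1=H_3=\theta^{-2}$ and $H_2=\theta$. No $H_j$ lies in $\mathbb F_2(\theta^3)$. Rate $1/2$ per session is therefore achievable with intermediate nodes that only add bits.

*Example 2:* Let $T\notin k$, $H_1=1+T^{-1}$ and $H_2,H_3\notin k(T)$. All relations among the $y_v$ of a session are generated by the shifts of $y_6=y_3+y_9$. The admissible intervals are thus the shifts of the subintervals of $[5,13]$ with odd ends. Each of them satisfies $r_1+2r_2+2r_3\le n_2+n_3$. The interval $[5,13]$ achieves $(2,1,1)/3$, and those of length three achieve the unit vectors. Together with the pairwise bounds $R_i+R_j\le 1$, which follow from (1), this gives

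$$\mathcal R=\{R\ge0:\ R_1+R_2\le1,\ \ R_1+R_3\le1,\ \ R_1+2R_2+2R_3\le2\}.$$

The symmetric rate is $2/5$, the value found in [7] for the corresponding coupling relation.

## V. FOUR-SOURCE FOUR-DESTINATION UNICAST NETWORKS

With four sessions the cross links contain several independent cycles, and no analogue of Theorem 3 holds.

*Theorem 6:* Fix a finite field $k$ and let $K=4$. There is no algorithm that, given $\mu$ and sixteen invertible $\mu\times\mu$ matrices $M_{ij}$ over $k$, decides whether $(\mu/2,\mu/2,\mu/2,\mu/2)\in\mathcal R$.

*Proof:* See Appendix I. ∎

*Remark 3:* Every such family of matrices comes from a network with all min-cuts equal to $\mu$. Attach $\mu$ relays to each terminal, and join every source relay to every sink relay, with the matrix entries as LEKs. All paths have the same delay, which can be removed.

## VI. DISCUSSION

Theorems 2 and 3 settle linear precoding for three unicast sessions over a given network code, and Theorem 6 rules out an exact algorithm for four. These results concern linear codes only, and nonlinear end-to-end codes may achieve more. We have also not optimized over the LEKs and the field.

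The algorithm of Theorem 3 comes with no useful bound on its running time. It would be interesting to know whether the region can be computed in polynomial time, and whether the four-session region can be approximated.

## APPENDIX A
## PROOF OF LEMMA 1

*Proof:* A morphism $A\to C$ followed by a realization of $C$ is a realization of $A$. Every morphism therefore maps $N(A,Z)$ into $N(C,Z)$. Applied to inclusions and projections, this gives the first two claims.

The realizations of $A$ that vanish on $A'$ are the realizations of $A''$. Hence $h(A)\le h(A')+h(A'')$, with equality exactly when every realization of $A'$ extends to $A$. In that case the kernel $N(A,Z)\cap B_j(A')$ of the map $N(A,Z)\to N(A'',Z)$ is contained in $N(A',Z)$. ∎

## APPENDIX B
## PROOF OF THEOREM 1

*Proof: Converse part:* A code of length $n$ defines a pattern $A$ with spaces $V_i$, $I_j$ and maps $M_{ij}$. The inclusion maps form a realization. By (1), it maps $N(A,Z)$ injectively into $Z\cap k[D]^{\nu_j}_{<n+d_{max}}$. Since $Z$ projects injectively onto some $\dim Z$ of the coordinates,

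$$\ell(A,Z)\le(n+d_{max})\dim Z.$$

Decompose $A$ into indecomposable patterns, and divide their multiplicities by $n+d_{max}$. By Lemma 1, this is a packing whose rate is that of the code.

*Achievability part:* Take a packing with weights $\lambda_l$ on patterns $A_l$. For each $l$, choose an $E$-basis of the realizations of $A_l$. After clearing denominators, all their values are polynomial vectors of degree at most some $\delta$. For $n>\delta$, put

$$m_l=\lfloor(n-\delta)\lambda_l\rfloor,\qquad A=\bigoplus_lA_l^{m_l}.$$

Let $\mathcal H$ be the $k$-space of realizations of $A$ whose values are polynomial vectors of degree less than $n$. Let $\mathcal L_j=\{\phi_j:\phi\in\mathcal H\}$, a space of maps from $B_j(A)$ to $k[D]^{\nu_j}_{<n+d_{max}}$.

We verify the hypothesis of Lemma 2. Given $S\subseteq B_j(A)$, let $S_l\subseteq B_j(A_l)$ be the sum of its projections to the $m_l$ copies. Let $Z$ be the $E$-span of the vectors $\phi_j(\beta)$, where $l$ is arbitrary, $\beta\in S_l$, and $\phi$ is a basis realization of $A_l$. Then $S_l\subseteq N(A_l,Z)$, and (2) gives

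$$\dim_kS\le\sum_lm_l\,\ell(A_l,Z)\le(n-\delta)\dim Z.$$

For $0\le t<n-\delta$, the realization equal to $D^t\phi$ on one copy of $A_l$ and zero elsewhere belongs to $\mathcal H$. So $\mathcal L_jS$ contains all the vectors $D^t\phi_j(\beta)$. Choosing $\dim Z$ of the $\phi_j(\beta)$ that are independent over $E$, we obtain

$$\dim_k\mathcal L_jS\ge(n-\delta)\dim Z\ge\dim_kS. \tag{7}$$

Suppose first that $k$ is infinite. Enlarge the domain of $\mathcal L_j$ to the dimension of the target, allowing arbitrary maps on the added summand. This preserves (7). By Lemma 2, some $\Phi\in\mathcal H\otimes k^{e\times e}$ has $\Phi_j$ injective. The same then holds for every multiple of $e$, so one $e$ serves all sinks. Injectivity at each sink is a non-empty Zariski-open condition. Hence one $\Phi$ is injective at all sinks.

If $k$ is finite, (7) also holds over $\overline k$. Indeed, $\dim S-\dim\mathcal L_jS$ is supermodular in $S$, so it has a unique largest maximizer over $\overline k$. That maximizer is Galois-stable, hence defined over $k$. We thus obtain $\Phi$ over a finite extension of $k$. Replacing each scalar by its multiplication matrix gives such a $\Phi$ over $k$, with a larger $e$.

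The map $\Phi$ realizes $A^e$ in $e$ separate blocks. Send these blocks in consecutive windows of $n+d_{max}$ slots, and take $V_j=\Phi(A^e_{S_j})$. Then $I_j\subseteq\Phi(A^e_{D_j})$, so the injectivity of $\Phi_j$ gives (1) and $\dim_kV_j=e\dim_k A_{S_j}$. The rate vector is $\sum_lm_lr(A_l)/(n+d_{max})$, which tends to the rate of the packing as $n\to\infty$. ∎

## APPENDIX C
## PROOF OF LEMMA 4

*Proof:* 1) If $J$ has odd ends, the equations of $A_J$ are exactly those equations (3) on $\mathbb Z$ that involve only positions in $J$. Now $\beta\in N(A_J,Z)$ means that, for each $u\in Z^\perp$, the linear form $u\phi_j(\beta)$ vanishes on their solutions. Equivalently, this form is a linear combination of them. A form is zero in $\Omega$ exactly when it is such a combination for some $J$. It is enough to consider a finite basis of $Z^\perp$, so the claim follows.

2) A submodule of $\Lambda^2$ of rank $s$ projects injectively onto some $s$ of the two coordinates. On $B_j(P_t)$, each coordinate ranges over a $k$-space of dimension at most $t$. Now apply 1).

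3) Choose $\ell(\infty,Z)$ elements of $N_\infty(Z)$ that are independent over $\Lambda$. By 1), they lie in $N(A_J,Z)$ for one interval $J$ with odd ends. The interval $J_t$ contains $t-O(1)$ shifts of $J$ by multiples of six, and each spans a sub-pattern of $A_{J_t}$. The corresponding shifts of the chosen elements are independent over $k$, and they lie in $N(A_{J_t},Z)$ by Lemma 1. ∎

## APPENDIX D
## PROOF OF LEMMA 5

*Proof:* Write $J_t=[a,c]$, and abbreviate $A_{[a,c]}$ to $[a,c]$. Lengthening an interval at an odd end gives an inclusion of patterns. Shortening an interval to an even end gives a surjection. These maps, with one sign change in each sequence, give

$$0\to[a,c]\to[a-6,c]\oplus[a,c+6]\to[a-6,c+6]\to0\qquad(a,c\text{ odd}),$$

$$0\to[a-6,c+6]\to[a-6,c]\oplus[a,c+6]\to[a,c]\to0\qquad(a,c\text{ even}),$$

$$0\to[a,c+6]\to[a,c]\oplus[a-6,c+6]\to[a-6,c]\to0\qquad(a\text{ odd},\ c\text{ even}).$$

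Exactness is checked position by position. The remaining case is the mirror image of the third. Both $[a-6,c]$ and $[a,c+6]$ are isomorphic to $A_{J_{t+1}}$, and $[a-6,c+6]$ is isomorphic to $A_{J_{t+2}}$.

By Lemma 1, $h_t=h(A_{J_t})$ is convex in the first two cases and concave in the other two. Since $0\le h_t\le6\omega(t+1)$, the increments $\Delta_t=h_{t+1}-h_t$ form a monotone integer sequence that eventually equals some $\sigma$.

We now bound the time at which this happens. Split an interval $J$ into adjacent intervals $J'$ and $J''$. Of the two positions next to the cut, one is odd. The part containing it is a sub-pattern, and the other part is the quotient. A realization of the sub-pattern that vanishes at this odd position extends by zero. Therefore

$$h(A_{J'})+h(A_{J''})-\omega\le h(A_J)\le h(A_{J'})+h(A_{J''}).$$

The interval $J_{t+s+1}$ consists of $J_t$, at most five further positions, and a shift of $J_s$. Hence

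$$-2\omega\le h_{t+s+1}-h_t-h_s\le5\omega.$$

Letting $s\to\infty$ gives $-2\omega\le(t+1)\sigma-h_t\le5\omega$ for all $t$. Comparing with $t=0$,

$$\Big|\sum_{i<t}(\sigma-\Delta_i)\Big|\le7\omega.$$

The terms are integers of one sign with non-increasing absolute values, so they vanish for $i\ge7\omega$.

Thus $h_t$ is affine for $t\ge t_0$, and in that range $h$ is additive on the exact sequences above. The last part of Lemma 1 now gives the convexity or concavity of the loads. ∎

## APPENDIX E
## PROOF OF LEMMA 6

*Proof:* For the moment let $g$ be any monic divisor of $f$. Put $p=f/g$ and $e=\deg p$. For $t\ge1$, consider

$$0\to P_t\to P_{t+e}\oplus A_g\to A_f\to0, \tag{8}$$

with the maps $\beta\mapsto(p\beta,\ \beta\bmod g)$ and $(\beta',\gamma)\mapsto(\beta'-p\gamma)\bmod f$. The first map is injective, and the composite is zero. At every node, $P_{t+e}$ contains at least $e$ consecutive powers of $x$, so it maps onto $A_f/pA_f=A_p$. The second map is therefore surjective. The dimensions add up at every node, so (8) is exact.

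The realizations of $A_f$ are the $E$-linear functionals on $\Omega/f\Omega$. By (4),

$$h(A_f)=\rho\deg f+\sum_l\deg\gcd(f,d_l). \tag{9}$$

Let $\sigma$ be the increment of $h(P_t)$ for $t>t_0$. With $g=1$ and a fixed $t>t_0$, sequence (8) gives

$$\sigma\deg f\le h(A_f)\le h(P_t)+\sigma\deg f.$$

Letting $\deg f\to\infty$ and comparing with (9), we get $\sigma=\rho$.

Now take $g=\gcd(f,f_0)$. Since $f$ is coprime to $f_1$, we have $\gcd(f,d_l)=\gcd(g,d_l)$ for all $l$. Hence $h(A_f)-h(A_g)=\rho e$, and $h$ is additive on (8) for $t>t_0$. By Lemma 1,

$$\ell(A_f,Z)-\ell(A_g,Z)\ge\ell(P_{t+e},Z)-\ell(P_t,Z).$$

For large $t$, the right side equals $e\,\ell(\infty,Z)$. ∎

## APPENDIX F
## PROOF OF THEOREM 2

*Proof: Step 1 (the infinite chain is achievable).* In any packing, replace the weight $\lambda_\infty$ by the weight $\lambda_\infty/t$ on $P_t$. By Lemma 4 no load increases, and the rate changes by $\lambda_\infty/t$. By Theorem 1, the rate of every packing that uses $\infty$ lies in $\mathcal R$.

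*Step 2 (closed chains and concave families).* By Lemma 6, a closed chain $A_f$ can be replaced by $A_g$ and $\deg f-\deg g$ copies of $\infty$, where $g=\gcd(f,f_0)$. In a concave family, every increment from $t_0$ onwards is at least the final one, hence at least $\ell(\infty,Z)$. So for $t>t_0$, the chain $A_{J_t}$ can be replaced by $A_{J_{t_0}}$ and $t-t_0$ copies of $\infty$. Both replacements preserve the rate and increase no load.

Let $\mathcal A_0$ consist of $\infty$, the non-zero $A_g$ with $g\mid f_0$, and the open chains with $t\le t_0$. Let $\mathcal C$ consist of $\mathcal A_0$ and all members of the convex families. By Lemma 3, every packing can be replaced by one supported on $\mathcal C$.

*Step 3 (finitely many constraints).* Define the *type* of $Z$ to be the list of $\dim Z$ and the loads $\ell(A,Z)$ for $A\in\mathcal A_0$. There are finitely many types.

In a convex family, the increments of the load for $t\ge t_0$ are non-decreasing and lie in $[-2t_0-2,\,2]$. For each convex family and each integer $s$ in this range, record the first $t\ge t_0$ at which the increment is at least $s$, or $+\infty$ if there is none. This gives a vector $\tau(Z)$ of fixed length with entries in $\mathbb N\cup\{+\infty\}$.

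Suppose that $Z'$ and $Z$ have the same type and $\tau(Z')\le\tau(Z)$ coordinatewise. Then $\ell(A,Z')\ge\ell(A,Z)$ for all $A\in\mathcal C$. On $\mathcal C$, the constraint for $Z'$ therefore implies the constraint for $Z$. By Dickson's lemma, a subset of a finite product of well-ordered sets has finitely many minimal elements, and every element lies above one of them. Hence there is a finite set $\mathcal Z$ of subspaces whose constraints imply all of (2) for weights supported on $\mathcal C$. We include the three full spaces $E^{\nu_j}$ in $\mathcal Z$.

*Step 4 (finitely many chains).* Choose $t_1\ge t_0$ such that, for every $Z\in\mathcal Z$ and every convex family, the increments from $t_1$ onwards equal the final one. Let $\mathcal A=\mathcal A(t_1)$ consist of $\mathcal A_0$ and the members of the convex families with $t\le t_1$.

In a packing supported on $\mathcal C$, replace each $A_{J_t}$ with $t>t_1$ by $A_{J_{t_1}}$ and $t-t_1$ copies of $\infty$. The rate is unchanged, and no load on a member of $\mathcal Z$ increases. By Step 3, the result is a packing.

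The packings supported on $\mathcal A$ are cut out by constraints with bounded integer coefficients, and the constraints for the full spaces bound all the weights. They therefore form a rational polytope. Its image under the rate map is closed and contains the rate of every packing, so it contains $\mathcal R$ by Theorem 1. Step 1 gives the reverse inclusion. ∎

## APPENDIX G
## PROOF OF THEOREM 3

*Proof:* Loads of finite chains on a given $Z$ are computed by linear algebra. The decomposition (4), and with it $f_0$ and $f_1$, is computed from a Smith normal form. The field $\overline E$ is computable [22], and quantifier elimination decides first-order sentences over it.

We first show how to test whether given rational weights form a packing, and then use this test to find $\mathcal R$.

*Step 1 (reducing the test to one question).* Fix a sink $j$. Choose a $k$-subspace $S_A\subseteq B_j(A)$ for each finite chain in the support. Since $k$ is finite, there are finitely many choices. Let $U_0$ be the space of row vectors annihilating $\phi_j(S_A)$ for all these $A$ and all realizations $\phi$. For $s=0,1,2$, let $\kappa_s$ be the largest dimension of a subspace $U\subseteq U_0$ with $\ell(\infty,U^\perp)\ge s$.

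The constraints (2) at sink $j$ are equivalent to

$$\sum_{A\ne\infty}\lambda_A\dim_kS_A+s\lambda_\infty+\kappa_s\le\nu_j \tag{10}$$

for all choices and all $s$. For one direction take $Z=U^\perp$. For the other take $S_A=N(A,Z)$, $U=Z^\perp$ and $s=\ell(\infty,Z)$.

Let $\Omega'$ be the quotient of $\Omega$ by the elements killed by $f_0$. Using $\Omega'$ in place of $\Omega$ does not change the rank of any $N_\infty(Z)$. The torsion of $\Omega'$ is killed by $f_1$, so every non-zero element of $\Lambda$ acts injectively on $\Omega'$. For $c=(c_1,c_2)$, put

$$U(c)=\{u\in U_0:\ c_1g_1(u)+c_2g_2(u)=0\text{ in }\Omega'\},\qquad U_2=U(1,0)\cap U(0,1).$$

Then $\kappa_0=\dim U_0$, and $\kappa_2=\dim U_2$ by Cramer's rule. Also, $\kappa_1$ is the maximum of $\dim U(c)$ over coprime pairs $c\in k[x]^2$.

We can thus check (10) for $s=0$ and $s=2$. Suppose that both hold, and let $m$ be the least integer value of $\kappa_1$ that would violate (10) for $s=1$. Averaging the two valid inequalities gives

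$$2m>\kappa_0+\kappa_2. \tag{11}$$

It remains to decide whether $\dim U(c)\ge m$ for some coprime $c\in k[x]^2$.

*Step 2 (the question over $\overline E$).* Extend scalars from $E$ to $\overline E$. Let $\Xi$ consist of $D$ and the roots of $f_1$. No element of $\Xi$ is constant. Call $c\in\overline E[x]^2$ a *witness* if $\dim U(c)\ge m$ and $c(\xi)\ne(0,0)$ for all $\xi\in\Xi$. Any pair sought in Step 1 is a witness.

We claim that if a witness $c$ exists, then one exists whose degree is below a computable bound. The coordinates of $g_1(u)$ and $g_2(u)$ in the free part of $\Omega'$ are Laurent polynomials, with exponents in a computable range that does not depend on $u$. There are two cases.

- For some $u\in U(c)$, some free coordinate gives a pair $(p_1,p_2)\ne(0,0)$. Then $c_1p_1+c_2p_2=0$. Hence $c=qc'$, where $q$ is a polynomial and $c'$ is a coprime pair proportional to $(p_2,-p_1)$. The polynomial $q$ has no zero in $\Xi$, so it acts injectively. Therefore $U(c')=U(c)$, and $c'$ is a witness of bounded degree.
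- Otherwise, $f_1$ kills $g_1(u)$ and $g_2(u)$ for all $u\in U(c)$. The remainder of $c$ modulo $(x-D)f_1$ is then a witness.

The existence of a witness is thus a first-order question over $\overline E$, which we decide. If there is none, the answer in Step 1 is negative. Otherwise we find a witness $c^0$ by search.

*Step 3 (the question over $k$).* Let $c\in k[x]^2$ be a coprime witness. By (11), $U(c)\cap U(c^0)$ has dimension greater than $\kappa_2$. It therefore contains some $u$ with $(g_1(u),g_2(u))\ne(0,0)$. Both entries are killed by $c_1c^0_2-c_2c^0_1$. This polynomial is consequently zero or shares a root with $f_1$. In either case it vanishes at some $\xi\in\Xi$.

So $\psi=c_1/c_2$ satisfies

$$\psi(\xi)=\gamma_\xi,\qquad\text{where }\gamma_\xi=c_1^0(\xi)/c_2^0(\xi)\in\overline E\cup\{\infty\}.$$

For each finite $\gamma_\xi$, find by search a non-zero $\Psi_\xi\in k[X,Y]$ with $\Psi_\xi(\xi,\gamma_\xi)=0$. One exists because $\overline E$ has transcendence degree one over $k$. If $c$ has positive degree, then $\psi(\xi)$ is finite and not constant, and

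$$\max(\deg c_1,\deg c_2)=[k(\xi):k(\gamma_\xi)]\le\deg_X\Psi_\xi.$$

Only finitely many $c\in k[x]^2$ remain, and we test them all. This completes the test for packings.

*Step 4 (finding the region).* Enumerate all pairs $(\mathcal Z,t_1)$, where $\mathcal Z$ is a finite set of subspaces containing the three full spaces and $t_1\ge t_0$. For $Z\in\mathcal Z$, let $\ell'(Z)$ be the least value of

$$\ell(A_{J_{t_1+1}},Z)-\ell(A_{J_{t_1}},Z)$$

over the convex families. The family of the $P_t$ shows that $\ell'(Z)\le\ell(\infty,Z)$.

Let $\mathcal P$ be the set of non-negative weights on $\mathcal A(t_1)$ that satisfy the constraints for $\mathcal Z$, with $\ell'(Z)$ in place of $\ell(\infty,Z)$. It is a computable rational polytope, since $\ell'=2$ on the full spaces. The replacements in Steps 2 and 4 of Appendix F do not increase these modified loads. Hence the rates of the points of $\mathcal P$ include all of $\mathcal R$.

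Test whether every vertex of $\mathcal P$ is a packing. If so, the image of $\mathcal P$ under the rate map is exactly $\mathcal R$, and we output its vertices. For the pair constructed in Appendix F we have $\ell'(Z)=\ell(\infty,Z)$ on $\mathcal Z$, and the test succeeds. The algorithm therefore halts. ∎

## APPENDIX H
## PROOFS OF THEOREMS 4 AND 5

We use one observation in both proofs. A non-zero pattern with no non-zero realization has positive load on $Z=0$ at some sink, so it has weight zero in every packing. When the cross matrices are invertible, this applies to open chains with an even end, and to closed chains $A_f$ with $f(T)$ invertible.

*Proof of Theorem 4:* Here $f(T)$ is invertible for every non-zero $f\in\Lambda$. So (5) involves only $\infty$ and intervals with odd ends. Adding the constraints for the three full spaces gives

$$\sum_J\lambda_J|J|+6\lambda_\infty\le3\mu,$$

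while the sum rate is $\sum_J\lambda_J(|J|-1)/2+3\lambda_\infty$. A sum rate of $3\mu/2$ forces all $\lambda_J=0$ and $\lambda_\infty=\mu/2$. The half-rate point is therefore achievable if and only if

$$\tfrac{\mu}{2}\,\ell(\infty,Z)\le\dim Z\quad\text{for all }Z. \tag{12}$$

By the form of the solutions of (3), $c\in N_\infty(Z)$ means that $Z$ contains the image of $\Gamma_{b_j}\big(H_jc_1(T)+c_2(T)\big)$.

If $N_\infty(Z)$ contains a non-zero pair $(0,c_2)$, then $Z=E^\mu$ and (12) holds. This covers the case of rank two. Any other $Z$ of positive load has some $c\in N_\infty(Z)$ with $c_1\ne0$. It then contains the image of $\Gamma_{b_j}(H_j-\psi(T))$ with $\psi=-c_2/c_1$, so (6) implies (12). Conversely, for every $\psi$ this image has load at least one, so (12) implies (6). ∎

*Proof of Theorem 5:* The only subspaces at a sink are $0$ and $E$. An interval with odd ends has zero load on $0$ at all sinks exactly when it is admissible. Its load on $E$ at sink $j$ is $n_j(J)$.

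Suppose that $H_j\notin k(T)$ for all $j$. The bounds $R_i+R_j\le1$ follow from (1), because $\dim_kI_j\ge\dim_kV_i$. The non-zero vertices of the resulting polytope are the unit vectors and $(1/2,1/2,1/2)$. Intervals of length three achieve the unit vectors. If $T\notin k$, Theorem 4 gives the last vertex. If $T\in k$, the closed chain $A_{x-T}$ has load $0$ on $0$ and load $2$ on $E$ at each sink, so weight $1/2$ achieves that vertex.

Suppose now that some $H_j\in k(T)$. This gives a linear relation over $k$ among finitely many $y_v$ of session $j$, and all its shifts by multiples of six hold as well. Admissible intervals therefore have bounded length.

A closed chain $A_f$ has a non-zero realization only if $f(T)=0$. In that case $T$ and $H_j$ lie in $k$, and $(1,-H_j)$ is a non-zero element of $N(A_f,0)$. So no closed chain can be used. Theorem 1 and Lemma 3 now give the stated region, which is closed. ∎

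## APPENDIX I
## PROOF OF THEOREM 6

*Proof: Step 1 (an undecidable problem).* Call a finite system of non-commutative polynomial equations over $k$ *approximately solvable* if, along a sequence $n\to\infty$, there are $n\times n$ matrices for which the error in each equation has rank $o(n)$.

By [20], there is a finitely presented solvable group with undecidable word problem. Given a word $w$, form a system whose unknowns are the generators, their inverses, and four further symbols $a,b,a',b'$. Its equations are the inverse relations, the defining relations, and

$$a(w-1)b+a'(w-1)b'=1.$$

If $w=1$ in the group, then $1$ lies in the ideal generated by the equations. An approximate solution would give $\operatorname{Rank}I_n=o(n)$, which is impossible.

Suppose that $w\ne1$. The group is solvable, hence amenable. Restrict left multiplication by the generators to Følner sets of size $n$, and complete these maps to permutations. The relations then hold up to rank $o(n)$, and $w$ has $o(n)$ fixed points. The rank of $w-1$ is $n$ minus the number of cycles of $w$, so it is at least $n/2-o(n)$. The last equation can therefore be met up to rank $o(n)$.

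Approximate solvability is thus undecidable. After adding auxiliary unknowns, we may assume that the unknowns are $x_1,\dots,x_m$ and that each equation has the form $x_i\,p(x)=p'(x)$, with $p$ and $p'$ affine.

*Step 2 (from equations to subspaces).* For sequences of subspaces, write $V\approx V'$ if $\dim(V+V')-\dim(V\cap V')=o(n)$. Say that $V$ is *almost invariant* under $G$ if $V+GV\approx V$. The fixed operators with this property form an algebra. All dimensions in this appendix are over $k$.

Let $F=F_0\oplus F_1\oplus\dots\oplus F_m$, where $F_0=k^m\oplus k^m$ and $F_i=k\oplus k$ for $i\ge1$. Write the elements of each block as $(u,v)$, and let $\Theta_0(u,v)=(u,u+v)$ on each block. Let $G_1,\dots,G_e$ be the following operators on $F$:

- the projections onto the blocks;
- for each $i\ge1$, the map $F_0\to F_i$ given by $(u,v)\mapsto(u_1,v_i)$;
- for each equation $x_ip=p'$, the map $F_0\to F_i$ given by $(u,v)\mapsto(\tilde p,\tilde p')$, where $\tilde p=p_0u_1+\sum_lp_lv_l$ for $p=p_0+\sum_lp_lx_l$.

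Call a sequence of subspaces $U\subseteq F\otimes k^n$ *good* if $\dim U=\frac n2\dim F+o(n)$, $U$ is almost invariant under every $G_l$, and $U\cap\Theta_0U\approx0$. We show that a good sequence exists if and only if the system is approximately solvable.

Given approximate solutions $X_1,\dots,X_m$, take the graph $v=X_iu$ in block $i\ge1$, and the graph $v_i=X_iu_1$ $(1\le i\le m)$ in block $0$. Their direct sum is good.

Conversely, let $U$ be good. Because of the projections, $U$ is within $o(n)$ of the direct sum of its components in the blocks. The space $\{u=0\}$ is fixed pointwise by $\Theta_0$, so it meets $U$ in dimension $o(n)$. Each component therefore has at most half the dimension of its block, up to $o(n)$. By the condition on $\dim U$, equality holds up to $o(n)$. So each component is within $o(n)$ of the graph of a linear map $u\mapsto v$.

Call this map $X_i$ in block $i\ge1$. The operators of the second kind force $v_i=X_iu_1$ in block $0$, up to rank $o(n)$. Those of the third kind then force $X_ip(X)-p'(X)$ to have rank $o(n)$.

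*Step 3 (three invertible operators).* Let $k^\mu=F\otimes k^{e+1}$. Let $E_{ab}$ denote the matrix units on $k^{e+1}$, and put $Q=\sum_{l=1}^eE_{l,l+1}$. Define the unipotent matrices

$$T_1=I+I\otimes Q,\qquad T_2=I+I\otimes Q^{\mathsf T},\qquad T_3=I+\sum_{l=1}^eG_l\otimes E_{l,l+1},\qquad\Theta=\Theta_0\otimes I.$$

Since $I-QQ^{\mathsf T}=E_{e+1,e+1}$, the algebra generated by $T_1,T_2,T_3$ contains every $I\otimes E_{ab}$, and hence every $G_l\otimes E_{ab}$. So $V\subseteq k^\mu\otimes k^n$ is almost invariant under $T_1,T_2,T_3$ if and only if $V\approx U\otimes k^{e+1}$ for some $U$ that is almost invariant under all $G_l$. A good sequence therefore exists if and only if there is a sequence $V$ with

$$\dim V=\mu n/2+o(n),\qquad T_lV\approx V\quad(l=1,2,3),\qquad V\cap\Theta V\approx0. \tag{13}$$

*Step 4 (the network).* Put $M_{23}=T_1$, $M_{34}=T_2$, $M_{42}=T_3$ and $M_{jj}=\Theta$ for all $j$. Let the other nine matrices be the identity. These nine links form a connected graph on the eight terminals.

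Suppose that a sequence of codes has all rates tending to $\mu/2$. By repeating codes we may assume that $n\to\infty$. By (1), $\dim I_j\le\mu n/2+o(n)$, so $M_{ij}V_i\approx I_j$ for all $i\ne j$. The identity links show that every $V_i$ and every $I_j$ is within $o(n)$ of $V=V_1$. The other three cross links and condition (1) then give (13).

Conversely, suppose that (13) holds, and put $V^+=V+T_1V+T_2V+T_3V$. Then $V\cap\Theta^{-1}V^+$ has dimension $o(n)$. Let every source use a complement of this space in $V$. All interference lies in $V^+$, so (1) holds, and all rates tend to $\mu/2$.

The half-rate point is therefore achievable exactly when $w\ne1$, which is undecidable. ∎
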